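\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cP}{{\mathcal P}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\bp}{{\mathbf p}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\title{The Optimal Fair Fog-to-Fog Cooperation Vector\\ for Any Number of Single-Server Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fog-to-fog (f2f) cooperation, a busy node offers a new task to one uniformly chosen peer, and the peer, if idle, takes it with its own cooperation probability. Cooperation is fair when every node imports and exports tasks at the same rate. For single-server nodes with no queue, Poisson arrivals and a common exponential service rate, Mtibaa found the optimal fair probabilities of two nodes. He conjectured that for any number of nodes the most loaded one cooperates with probability one at the optimum. We prove this conjecture, in a stronger form, for every $N\ge2$ and all positive loads. The fair vectors form a single increasing curve, along which every blocking probability strictly decreases. Its endpoint is therefore the unique optimum, and every node strictly prefers it to every other fair vector. We also show that the two-node square law for the optimal probabilities can fail for three nodes, but holds within a factor of $8$ for all $N$ and all loads.

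\noindent{\bf Fog computing; cooperation; loss systems; fairness; gross substitutes}
\end{abstract}

\section{Introduction}

A fog node that cannot serve a task must send it to a distant cloud, unless a nearby node agrees to run it. When the nodes belong to different providers, each of them will lend its server only if it gets something in return.

\noindent{\bf How Much To Cooperate?}
We study the formulation of Mtibaa~\cite{Mtibaa}. There are $N$ nodes, each with one server and no queue. Tasks reach them as independent Poisson streams with rates $\lambda_1\ge\dots\ge\lambda_N>0$, and service times are exponential with mean one. A task that finds its node busy is offered to one other node, chosen uniformly. If that node $j$ is idle, it accepts with the {\em cooperation probability} $p_j$. A task that is not accepted is blocked, that is, sent to the cloud.

Let $b_i(\bp)$ be the blocking probability of node $i$, and let $b_i^0=\lambda_i/(1+\lambda_i)$ be its value without cooperation. Let $R_i^{in}$ be the rate at which $i$ accepts tasks of other nodes, and $R_i^{out}$ the rate at which other nodes accept tasks of $i$. The problem is
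\begin{align}
\textbf{Problem $\cP$:}\quad \underset{\bp\in[0,1]^N}{\text{Minimize:}}\quad
 &[b_1(\bp),\dots,b_N(\bp)]\nonumber\\
\text{Subject to:}\quad &b_i(\bp)\le b_i^0\quad\forall i,\label{eq:gain}\\
 &R_i^{in}=R_i^{out}\quad\forall i.\label{eq:fair}
\end{align}
The main theorem of~\cite{Mtibaa} gives the solution $(1,(\lambda_2/\lambda_1)^2)$ for $N=2$. For $N>2$ that paper conjectures, on numerical evidence, a solution of the form $(1,p_2^*,\dots,p_N^*)$.

\noindent{\bf What Changes With More Nodes?}
The constraints now involve the stationary law of a chain on $2^N$ states, which is in general not reversible. It is not clear in advance that $p_1$ determines the other fair probabilities, or that the providers agree on which fair vector is best. For the above model, with any $N\ge2$ and any positive loads, our contributions are:
\begin{enumerate}
\item We show that the feasible set of $\cP$ is one curve $\bp(t)$, $0\le t\le1$, with $p_1(t)=t$ and all coordinates strictly increasing.
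\item We show that every $b_i$ strictly decreases along this curve. Hence $\bp^*=\bp(1)$ is the only solution of $\cP$, and it minimizes all $N$ objectives at once over the feasible set. This proves the conjecture of~\cite{Mtibaa}.
\item We prove that $p_i^*\le\lambda_i/\lambda_1$ and that $p_i^*$ is within a factor of $8$ of $(\lambda_i/\lambda_1)^2$. An example with three nodes shows that the exact square law can fail.
\end{enumerate}

Section~\ref{sec:rw} reviews earlier work. Section~\ref{sec:main} sets up the model and proves these results, which are collected in Theorem~\ref{thm:main}. Section~\ref{sec:conc} discusses limitations.

\section{Related Work}\label{sec:rw}

The closest work is~\cite{Mtibaa}, from which we take the model, the problem and the conjecture. Beraldi and Alnuweiri~\cite{DFR} also pose fair sharing among fog providers as an optimization problem, and they evaluate a distributed protocol by simulation. Beraldi, Alnuweiri and Mtibaa~\cite{TCC} find fair acceptance probabilities numerically in the limit $N\to\infty$. Our results concern the exact chain at each finite $N$. We know of no earlier proof of the conjecture for any $N\ge3$.

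Nandigam et al.~\cite{Nandigam} study partial pooling between two multi-server loss systems with repacking. They prove that in each Pareto-efficient arrangement at least one provider shares fully. Their model has a product-form stationary law and no flow-balance constraint. Fricker et al.~\cite{Fricker} analyze probabilistic offloading between data centers in the limit of large capacity.

Several of our tools are borrowed. We use a conditional correlation inequality found for the contact process by van den Berg, H\"aggstr\"om and Kahn~\cite{BHK}, in the more general form due to Liggett~\cite{Liggett}. We differentiate stationary laws by the classical perturbation method~\cite{Schweitzer}, and our marked chain is a second-class particle in the sense of interacting particle systems. Deducing uniqueness from a gross-substitutes sign pattern is a standard idea in economics~\cite{ABH}, as is checking a Jacobian condition only at the equilibria~\cite{Dierker}. Our main task is to establish that sign pattern for this chain.

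\section{Fair Fog-to-Fog Cooperation}\label{sec:main}

\subsection{Motivation}

Let $\Delta_i=R_i^{in}-R_i^{out}$ be the net import rate of node $i$, and suppose that another node $k$ raises $p_k$. The direct effect is that $i$ exports more, which lowers $\Delta_i$. But all servers also become busier, so that $i$ finds fewer idle peers and receives more requests, which raises $\Delta_i$. We prove that at fair vectors the direct effect always wins. The shape of the feasible set then follows by continuation in $p_1$.

\subsection{Cooperative Model for $N$ Nodes}

Put
\[
\eps=\frac1{N-1},\qquad q_i=\eps p_i,\qquad r_i=\frac{q_i}{\lambda_i},\qquad \lambda=\lambda_1 .
\]
The state is $s\in\{0,1\}^N$, with $s_i=1$ when node $i$ is busy, and $e_i$ is the $i$th unit vector. Let $L(s)=\sum_j\lambda_js_j$. A busy node becomes idle at rate $1$, and an idle node $i$ becomes busy at rate
\[
\beta_i(s)=\lambda_i+q_iL(s).
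\]
This is the $N$-MC of~\cite{Mtibaa}. Let $Q$ be its generator, $\pi$ its stationary law, and $\E$ the mean under $\pi$. The chain is irreducible, so $\pi$ is positive and extends analytically in $\bp$ to a neighborhood of $[0,1]^N$. For $i\ne j$ write
\[
x_i=\pi(s_i=1),\quad y_i=1-x_i,\quad u_{ij}=\pi(s_i=1,s_j=0),\quad h_{ij}=\pi(s_i=s_j=0).
\]
Since Poisson arrivals see the stationary law,
\[
R_i^{in}=q_i\sum_{j\ne i}\lambda_ju_{ji},\qquad
R_i^{out}=\lambda_i\sum_{j\ne i}q_ju_{ij},\qquad
b_i=x_i-R_i^{out}/\lambda_i .
\]
Flow balance at server $i$ gives
\begin{equation}\label{eq:server}
x_i=\lambda_iy_i+R_i^{in},\qquad\text{and hence}\qquad y_i\le\frac1{1+\lambda_i}.
\end{equation}

\begin{definition}[Fairness and solution]
A vector $\bp\in[0,1]^N$ is fair if it satisfies \eqref{eq:fair}, and feasible if it also satisfies \eqref{eq:gain}. A feasible vector is a solution of $\cP$ if no feasible vector makes some $b_i$ smaller without making another one larger.
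\end{definition}

At a fair vector, \eqref{eq:server} yields
\begin{equation}\label{eq:bfair}
b_i=1-x_i/\lambda_i .
\end{equation}

\noindent{\bf Correlations.}
We use the following result~\cite[Theorem 1.13(a) and (1.12)]{Liggett}. Consider a spin system on a finite set, with constant death rates and with increasing submodular birth rates, started from a product measure of full support. At every time, its law conditioned on any given set of sites being $0$ is associated, meaning that increasing functions have nonnegative covariance. Our birth rates are increasing and affine. Letting time tend to infinity, we obtain the same property for $\pi$. In particular, for distinct nodes,
\begin{gather}
u_{ij}\le x_iy_j,\qquad h_{ij}\ge y_iy_j,\label{eq:cor1}\\
\E[L\mid s_i=s_k=0]\le\E[L\mid s_i=0]\le\E[L\mid s_i=0,s_k=1].\label{eq:cor2}
\end{gather}

\noindent{\bf Matrix notation.}
Measures are row vectors, and $\ip{\mu}{f}=\sum_s\mu(s)f(s)$. In a matrix product, a scalar or a function stands for a diagonal matrix. Inequalities are entrywise. We often use the following standard fact.
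\begin{itemize}
\item[(M)] A square matrix with nonpositive off-diagonal entries, and with all row sums positive or all column sums positive, has a nonnegative inverse.
\end{itemize}
For a set $F$ of nodes, let $G_F$ be the generator of the other nodes when those in $F$ are held idle. Holding $j\in F$ busy instead adds $\lambda_jH_F$ to the generator, where
\[
H_Ff(s)=\sum_{m\notin F:\,s_m=0}q_m\,[f(s+e_m)-f(s)].
\]
The diagonal of $H_F$ is $-M_F$, where $M_F(s)=\sum_{m\notin F}q_m(1-s_m)\le\eps(N-|F|)$. Therefore
\begin{equation}\label{eq:H}
1+H_F\ge0\ \text{ if }|F|=1,\qquad 1-\eps+H_F\ge0\ \text{ if }|F|=2.
\end{equation}
We write $G_l$ and $M_l$ when $F=\{l\}$.

\subsection{Ordering of the Fair Probabilities}

\begin{property}\label{p:order}
If $\bp$ is fair and $\lambda_i\ge\lambda_j$, then $r_i\ge r_j$. In particular $p_1\ge\dots\ge p_N$ and $r_j\le\eps/\lambda$ for all $j$. If also $\bp\ne0$, then every $p_j$ is positive.
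\end{property}

\begin{proof}
Take $i\neq j$ and $F=\{i,j\}$, and drop the subscript $F$. In this proof $L$ counts only the nodes outside $F$. Let $h,u,v,z$ be the restrictions of $\pi$ to $(s_i,s_j)=(0,0),(1,0),(0,1),(1,1)$, seen as measures on the states of the other nodes. Put $A=1+\lambda_j+q_j\lambda_i+q_jL-G-\lambda_iH$. The balance equations give
\begin{align*}
uA&=h(\lambda_i+q_iL)+z,\\
v(1+\lambda_i+q_i\lambda_j+q_iL-G-\lambda_jH)&=h(\lambda_j+q_jL)+z.
\end{align*}
Let $\sigma=hL+v(L+\lambda_j)$. Subtracting the two equations, we get
\[
(u-v)A=(\lambda_i-\lambda_j)\,[h+v(1-q_j+H)]+(q_i-q_j)\sigma .
\]
By \eqref{eq:H} and (M),
\begin{equation}\label{eq:uv}
u-v\ge(q_i-q_j)V,\qquad\text{where } V=\sigma A^{-1}\ge0,\quad V\ne0.
\end{equation}
The four exchange rates are
\begin{align*}
R_i^{in}&=q_i\big(\ip hL+\ip v{L+\lambda_j}\big),&
R_i^{out}&=\lambda_i\big(\ip u{M+q_j}+\ip zM\big),\\
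R_j^{in}&=q_j\big(\ip hL+\ip u{L+\lambda_i}\big),&
R_j^{out}&=\lambda_j\big(\ip v{M+q_i}+\ip zM\big).
\end{align*}

Suppose that $\delta=q_j-q_i>0$. By \eqref{eq:uv} and $M+q_i\le1$,
\begin{align*}
R_j^{in}-R_i^{in}&\ge\delta\ip\sigma1-\delta q_j\ip V{L+\lambda_j},\\
R_i^{out}-R_j^{out}&\ge\lambda_j\ip{u-v}{M+q_i}\ge-\delta\lambda_j\ip V1 .
\end{align*}
Since $\ip\sigma1=\ip V{1+\lambda_j+q_j\lambda_i+q_jL}$, adding these gives $\Delta_j-\Delta_i\ge\delta\ip V1>0$. This contradicts fairness. Hence $q_i\ge q_j$, and $u\ge v$ by \eqref{eq:uv}.

Next, the same four formulas give
\[
0=\frac{\Delta_j}{\lambda_j}-\frac{\Delta_i}{\lambda_i}
=(r_j-r_i)\ip hL+\ip{r_ju-r_iv}{L+\lambda_i+\lambda_j}+\ip{u-v}M .
\]
If $r_j>r_i$, the middle term is positive and the other two are nonnegative. So $r_i\ge r_j$.

Finally, if $\bp\ne0$ then $p_1>0$. For $j\ne1$ this gives $R_j^{in}=R_j^{out}>0$, and so $p_j>0$.
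\end{proof}

\subsection{The Effect of One Extra Task}

To differentiate in $q_k$, we follow the extra busy server created when $k$ accepts one more task. The {\em marked chain} has states $(l,s)$ with $s_l=0$, where $l$ is the location of the mark. It evolves as follows.
\begin{itemize}
\item The nodes other than $l$ move according to $G_l$.
\item For each idle $m\ne l$, the chain jumps to $(m,s+e_l)$ at rate $\lambda_lq_m$.
\item The chain is killed at rate $\kappa(l,s)=1+\lambda_l(1-M_l(s))+q_lL(s)\ge1$.
\end{itemize}
The jump and killing rates add up to $1+\beta_l(s)$. Let $-\cA$ be the generator, so that $\cA1=\kappa$ and $\cA^{-1}\ge0$.

Fix $k$, and start the chain from the measure $\gamma$ that puts mass $\pi(s)L(s)$ on each state $(k,s)$. Fix also $i\ne k$. For $l\ne i$, let $\nu_l(s)$ be the occupation measure of $(l,s)$ up to the first jump of the mark to $i$. Write $\mu^{+m}$ for the image of a measure $\mu$ under $s\mapsto s+e_m$. Then, as measures on $\{s_l=0\}$,
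\begin{equation}\label{eq:nu}
\nu_l(1+\beta_l-G_l)=\mathbf 1_{\{l=k\}}\gamma+q_l\sum_{m\ne i,l}\lambda_m\,\nu_m^{+m}\big|_{s_l=0}.
\end{equation}
Put
\[
P_l=\ip{\nu_l}{s_i},\qquad Z_l=\ip{\nu_l}{1-s_i},\qquad T_l=P_l+Z_l .
\]

\begin{property}\label{p:sens}
For every $\bp\in[0,1]^N$ and all $j,k$ we have $\partial x_j/\partial q_k\ge0$, with strict inequality if $j=k$. For $i\ne k$,
\begin{equation}\label{eq:sens}
\frac1{\lambda_i}\frac{\partial\Delta_i}{\partial q_k}\le-u_{ik}+\sum_{l\ne i}\lambda_l(r_lP_l+r_iZ_l).
\end{equation}
If $N=2$ and $i\ne k$, then $\partial\Delta_i/\partial q_k<0$.
\end{property}

\begin{proof}
Let $\nabla g(l,s)=g(s+e_l)-g(s)$. Comparing the transitions out of $s+e_l$ with those out of $s$ gives
\[
\nabla(Qg)(l,s)=\big[(G_l-1-\beta_l)\nabla g(l,\cdot)\big](s)
+\lambda_l\sum_{m\ne l:\,s_m=0}q_m\nabla g(m,s+e_l).
\]
That is, $\nabla(Qg)=-\cA\nabla g$. Given $f$, solve $Qg=f-\E f$. Differentiating $\pi Q=0$ yields
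\begin{equation}\label{eq:der}
\ip{\partial\pi/\partial q_k}{f}=-\ip{\pi}{(\partial Q/\partial q_k)g}=-\ip\gamma{\nabla g}=\ip\gamma{\cA^{-1}\nabla f}.
\end{equation}
For $f=s_j$, the function $\nabla f$ is the indicator $\chi_j$ of $\{l=j\}$. This proves the first claim.

Now $\Delta_i=\E f$ for $f=q_i(1-s_i)L-\lambda_is_iM_i$. The explicit dependence of $f$ on $q_k$ contributes $-\lambda_iu_{ik}$ to the derivative. Moreover,
\begin{align*}
\nabla f&=q_i\lambda_l(1-s_i)+\lambda_iq_ls_i,&\cA\chi_i&=-q_i\lambda_l(1-s_i)&&\text{at }l\ne i,\\
\nabla f&=-q_iL-\lambda_iM_i,&\cA\chi_i&=1+\lambda_i+q_iL&&\text{at }l=i.
\end{align*}
So $\psi=\nabla f+\cA\chi_i$ equals $\lambda_iq_ls_i$ at $l\ne i$, and $1+\lambda_i(1-M_i)$ at $l=i$. Thus $0\le\psi\le\kappa$, and $\Phi=\cA^{-1}\psi$ takes values in $[0,1]$. Since $\ip\gamma{\chi_i}=0$, \eqref{eq:der} gives
\[
\partial\Delta_i/\partial q_k=-\lambda_iu_{ik}+\ip\gamma\Phi .
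\]
The function $\Phi$ is the expected integral of $\psi$ over the life of the marked chain. Split this integral at the first jump to $i$, and bound the expectation of the remainder by $1$. This gives
\[
\ip\gamma\Phi\le\sum_{l\ne i}(\lambda_iq_lP_l+\lambda_lq_iZ_l),
\]
which proves \eqref{eq:sens}.

If $N=2$, the total mass of $\gamma$ is $\lambda_iu_{ik}$. Also $\Phi<1$ at location $k$, because $\kappa-\psi\ge1$ there. The last claim follows.
\end{proof}

To use \eqref{eq:sens} we need to know that the other nodes are often busy while the mark is alive. Define $c_j>0$ by
\[
c_j(1+c_j)=\lambda_j,\qquad\text{and put } c=c_1=\max_jc_j .
\]

\begin{definition}[Loaded measure]
A nonnegative measure $\mu$ is $j$-loaded if $\mu(s+e_j)\ge c_j\mu(s)$ whenever $s_j=0$.
\end{definition}

If $\mu$ is $j$-loaded and $f\ge0$ does not depend on $s_j$, then
\begin{equation}\label{eq:loaded}
\ip\mu{(1-s_j)f}\le\frac{\ip\mu f}{1+c_j},\qquad \ip\mu{\lambda_js_jf}\ge c_j^2\ip\mu f .
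\end{equation}

\begin{property}\label{p:loaded}
For every $\bp\in[0,1]^N$, the law $\pi$ is $j$-loaded for all $j$, and $\nu_l$ is $j$-loaded for all $j\ne l$.
\end{property}

\begin{proof}
Let $j\ne l$, and suppose that $\mu(1+\beta_l-G_l)=S$ on $\{s_l=0\}$, where $S$ is $j$-loaded. We show first that $\mu$ is $j$-loaded. It is nonnegative by (M).

Take $F=\{j,l\}$, drop the subscript, and let $L$ count only the nodes outside $F$. Put $W=1+\lambda_l+q_lL$ and $\beta=\lambda_j+q_jL$. With superscripts denoting the value of $s_j$,
\[
\mu^1(1+W+q_l\lambda_j-G-\lambda_jH)=\mu^0\beta+S^1,\qquad
\mu^0(W+\beta-G)=\mu^1+S^0 .
\]
Using $c_j(1+c_j)=\lambda_j$, we obtain
\begin{multline*}
(\mu^1-c_j\mu^0)(1+c_j+W+q_l\lambda_j-G-\lambda_jH)\\
=\mu^0\big[(1+c_j)q_jL+c_j\lambda_j(1-q_l+H)\big]+S^1-c_jS^0 .
\end{multline*}
The right side is nonnegative by \eqref{eq:H}, so (M) gives $\mu^1\ge c_j\mu^0$.

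The same calculation applies to $\mu=\pi$, with $F=\{j\}$ and with $W$, $q_l$ and $S$ replaced by $0$. So $\pi$ is $j$-loaded.

Finally, write $\nu_l=\sum_{n\ge0}\nu_{l,n}$, where $n$ counts the jumps made by the mark, and use induction on $n$. For $n=0$ the source $S$ is zero or, at $l=k$, equal to $\gamma$. The latter is $j$-loaded for $j\ne k$ because $L$ is increasing. For $n\ge1$ the source is a nonnegative combination of the measures $\nu_{m,n-1}^{+m}|_{s_l=0}$. Such a measure is $j$-loaded for $j\ne l,m$ by induction. It is $m$-loaded because it vanishes on $\{s_m=0\}$. The first part of the proof completes the induction.
\end{proof}

\subsection{Solution of $\cP$ for $N$ Nodes}

Let $\Lambda=\lambda_1+\dots+\lambda_{N-1}$, so that $L(s)\le\Lambda$ whenever some node is idle. Put $a_j=r_j\Lambda$. At a fair vector, Property~\ref{p:order} gives
\begin{equation}\label{eq:a}
0\le a_j\le\eps\Lambda/\lambda\le1,\qquad\text{and}\qquad \beta_j(s)\le\lambda_j(1+a_j)\ \text{ when } s_j=0 .
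\end{equation}

\begin{property}\label{p:pair}
Let $N\ge3$, let $\bp$ be fair, and let $i\ne k$. Put $L_0=\E[L\mid s_i=s_k=0]$ and $\omega=h_{ik}L_0/(u_{ik}\Lambda)$. Then
\[
\text{(a)}\ \ u_{ik}\ge\tfrac57\lambda_ih_{ik},\qquad
\text{(b)}\ \ \lambda_i(1+a_i)\,\omega\le1,\qquad
\text{(c)}\ \ a_i\omega\le\frac{7}{5(1+\lambda)} .
\]
\end{property}

\begin{proof}
Let $L_1=\E[L\mid s_i=1,s_k=0]$ and $L_2=\E[L\mid s_i=0,s_k=1]$. Put
\[
\alpha_i=\lambda_i+q_iL_0,\quad \alpha_k=\lambda_k+q_kL_0,\quad
\alpha_i'=\lambda_i+q_iL_2,\quad \alpha_k'=\lambda_k+q_kL_1 .
\]
Flow balance for the pair $(s_i,s_k)$ gives
\[
u_{ik}+u_{ki}=h_{ik}(\alpha_i+\alpha_k),\qquad
u_{ik}(1+\alpha_k')-u_{ki}(1+\alpha_i')=h_{ik}(\alpha_i-\alpha_k).
\]
Hence
\[
\frac{u_{ik}}{h_{ik}}=\frac{2\alpha_i+(\alpha_i+\alpha_k)\alpha_i'}{2+\alpha_k'+\alpha_i'} .
\]
The right side increases with $\alpha_i'$, and $\alpha_i'\ge\alpha_i$ by \eqref{eq:cor2}. So
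\begin{equation}\label{eq:D}
\frac{h_{ik}}{u_{ik}}\le\frac D{\alpha_i},\qquad\text{where } D=\frac{2+\alpha_i+\alpha_k'}{2+\alpha_i+\alpha_k}.
\end{equation}

(a) We have $L_1\le\sum_{j\ne k}\lambda_j$, while Property~\ref{p:loaded} and \eqref{eq:loaded} give $L_0\ge\sum_{j\ne i,k}c_j^2$. Thus $L_1-L_0\le\lambda_i+(N-2)c$. Since $q_k\le\eps\lambda_k/\lambda$ and $\eps(N-2)=1-\eps$,
\[
D-1\le\frac{\lambda_k}{\lambda}\cdot\frac{\eps\lambda_i+(1-\eps)c}{2+\lambda_i+\lambda_k}
\le\frac{\eps\lambda_i+(1-\eps)c}{2+\lambda_i+\lambda}
\le\frac\eps2+\frac3{10}(1-\eps)\le\frac25 .
\]
Here we used $c/(2+c+c^2)\le3/10$ and $\eps\le1/2$. So $D\le7/5$, and (a) follows from \eqref{eq:D}.

(b) Let $\theta=L_0/\Lambda\in[0,1]$. Then $\alpha_i=\lambda_i(1+a_i\theta)$ and $D\le(1+a_k)/(1+a_k\theta)$. For $0\le a\le1$ we have $(1+a)/(1+a\theta)\le2/(1+\theta)$. By \eqref{eq:D},
\[
\lambda_i(1+a_i)\omega\le\theta\cdot\frac{1+a_i}{1+a_i\theta}\cdot\frac{1+a_k}{1+a_k\theta}\le\frac{4\theta}{(1+\theta)^2}\le1 .
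\]

(c) Let $\bar L=\E[L\mid s_i=0]$, so that $R_i^{in}=q_iy_i\bar L$. By \eqref{eq:cor2}, \eqref{eq:server}, fairness and \eqref{eq:cor1},
\[
\frac{q_iL_0}{\alpha_i}\le\frac{q_i\bar L}{\lambda_i+q_i\bar L}=\frac{R_i^{in}}{x_i}=\frac{R_i^{out}}{x_i}\le\lambda_i\sum_{j\ne i}q_jy_j .
\]
Each term satisfies $q_jy_j\le\frac\eps\lambda\cdot\frac{\lambda_j}{1+\lambda_j}\le\frac\eps{1+\lambda}$. Hence $a_i\omega=r_iL_0h_{ik}/u_{ik}\le D/(1+\lambda)$.
\end{proof}

We can now show that the direct effect wins.

\begin{property}[Gross substitutes]\label{p:gs}
For every $N\ge2$ and every fair $\bp$, we have $\partial\Delta_i/\partial p_k<0$ whenever $i\ne k$.
\end{property}

\begin{proof}
By Property~\ref{p:sens} we may assume $N\ge3$, and it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{l\ne i}\lambda_l(a_lP_l+a_iZ_l)<u_{ik}\Lambda .
\end{equation}

{\em Step 1: comparison with a linear system of size $N-1$.}
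Let $K_l=\sum_{j\ne l}c_j^2$. On column vectors indexed by $l\ne i$, define
\[
(\cB X)_l=(1+\lambda_l+q_lK_l)X_l-\frac{q_l}{1+c_l}\sum_{m\ne i,l}\lambda_mX_m .
\]
For every $m$ we have $q_m/(1+c_m)=r_mc_m\le\eps c/\lambda$. So the sum of column $l$ of $\cB$ is at least $C_l(a_l)$, where
\[
C_l(a)=1+\lambda_l+\lambda_la\frac{K_l}{\Lambda}-\frac{\lambda_l}\lambda(1-\eps)c .
\]
This is positive because $c<\lambda$. By (M), $Y=u_{ik}\Lambda\,\cB^{-1}e_k$ is nonnegative and nonzero. Summing the coordinates of $\cB Y$ gives
\begin{equation}\label{eq:mass}
\sum_{l\ne i}C_l(a_l)Y_l\le u_{ik}\Lambda .
\end{equation}

Note that $\ip\gamma{s_i}\le u_{ik}\Lambda$ and $\ip\gamma{1-s_i}=\omega u_{ik}\Lambda$. Integrate \eqref{eq:nu} against $1$. Property~\ref{p:loaded} and \eqref{eq:loaded} give $\ip{\nu_l}L\ge K_lT_l$, and $\ip{\nu_m}{1-s_l}\le T_m/(1+c_l)$ for $m\ne l$. Therefore $\cB T\le(1+\omega)\cB Y$, and so
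\begin{equation}\label{eq:T}
T\le(1+\omega)Y .
\end{equation}

Next integrate \eqref{eq:nu} against $s_i$. In the same way, $\ip{\nu_l}{s_iL}\ge K_lP_l$, where the term of node $i$ uses $\lambda_i\ge c_i^2$. Likewise $\ip{\nu_m}{s_i(1-s_l)}\le P_m/(1+c_l)$. With $\bar\beta=\lambda_i(1+a_i)$, \eqref{eq:a} gives $\ip{\nu_l}{G_ls_i}\le\bar\beta Z_l-P_l$. Hence
\[
(\cB+1+\bar\beta)P\le\cB Y+\bar\beta T\le(\cB+1+\bar\beta)Y .
\]
The last step uses \eqref{eq:T} and $\bar\beta\omega\le1$, which is Property~\ref{p:pair}(b). By (M),
\begin{equation}\label{eq:P}
P\le Y .
\end{equation}

{\em Step 2: a scalar inequality.}
We claim that
\begin{equation}\label{eq:scalar}
\frac75\cdot\frac\lambda{1+\lambda}+\eps\lambda+2(1-\eps)c<1+\lambda .
\end{equation}
As $\lambda=c+c^2$, this says that $\frac75\cdot\frac\lambda{1+\lambda}<1+(1-\eps)(c^2-c)$.

If $c\le1$, the right side is at least $1-c+c^2$, and
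\[
(1-c+c^2)(1+\lambda)-\tfrac75\lambda=\big(c^2-\tfrac35\big)^2+\big(\tfrac45c^2-\tfrac75c+\tfrac{16}{25}\big).
\]
This is positive, because the last quadratic has discriminant $-11/125$.

If $c\ge1$, the right side is at least $1+\frac12c(c-1)$. By concavity, $\frac\lambda{1+\lambda}\le\frac23+\frac{\lambda-2}9$. Also $\lambda-2=(c-1)(c+2)\le3c(c-1)$. So the left side is at most $\frac{14}{15}+\frac7{15}c(c-1)$, and \eqref{eq:scalar} is proved.

For $l\ne N$ we have $\Lambda-K_l\le\lambda_l+\sum_{j\ne l,N}c_j$, while $\Lambda-K_N=\sum_{j<N}c_j$. In both cases $\Lambda-K_l\le\lambda+(N-2)c$. For any $a\in[0,\eps\Lambda/\lambda]$, Property~\ref{p:pair}(c) therefore gives
\[
C_l(a)-\lambda_l(a+a_i\omega)\ge1+\lambda_l-\frac{\lambda_l}\lambda\Big[\frac75\cdot\frac\lambda{1+\lambda}+\eps\lambda+2(1-\eps)c\Big].
\]
By \eqref{eq:scalar}, the right side exceeds $1-\lambda_l/\lambda\ge0$. Thus
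\begin{equation}\label{eq:key}
\lambda_l(a+a_i\omega)<C_l(a)\qquad\text{for all } a\in[0,\eps\Lambda/\lambda].
\end{equation}

{\em Step 3: bounding each term of \eqref{eq:goal}.}
By \eqref{eq:mass}, it is enough to find for each $l\ne i$ a number $g_l<C_l(a_l)$ such that $\lambda_l(a_lP_l+a_iZ_l)\le g_lY_l$.

Suppose that $a_l\ge a_i$. By \eqref{eq:T} and \eqref{eq:P},
\[
a_lP_l+a_iZ_l=a_iT_l+(a_l-a_i)P_l\le(a_l+a_i\omega)Y_l,
\]
and \eqref{eq:key} applies.

Suppose that $a_l<a_i$. Then $\lambda_l\le\lambda_i$ by Property~\ref{p:order}. We have $a_lP_l+a_iZ_l=a_lT_l+(a_i-a_l)Z_l$, and $Z_l\le T_l/(1+c_i)$ because $\nu_l$ is $i$-loaded. By \eqref{eq:T} we may take $g_l=g(a_l)$, where
\[
g(a)=\lambda_l(1+\omega)\Big[a+\frac{a_i-a}{1+c_i}\Big].
\]
Both $g$ and $C_l$ are affine in $a$, so it suffices to check $g<C_l$ at $a=a_i$ and at $a=0$. At $a=a_i$ this is \eqref{eq:key}. At $a=0$, Property~\ref{p:pair}(b) and $a_i\le1$ give $a_i\omega\le1/(2\lambda_i)$. Therefore
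\[
g(0)\le\frac{\lambda_l+1/2}{1+c_l}\le c_l+\frac12<1+c_l^2=1+\lambda_l-c_l\le C_l(0),
\]
where the last step uses $\lambda_lc/\lambda=\lambda_l/(1+c)\le c_l$.
\end{proof}

\begin{theorem}[Solution of $\cP$ for any number of nodes]\label{thm:main}
Consider the $N$-MC with $N\ge2$ and $\lambda_1\ge\dots\ge\lambda_N>0$.
\begin{enumerate}
\item[(i)] For each $t\in[0,1]$ there is exactly one fair vector $\bp(t)$ with first coordinate $t$. Each coordinate of $\bp(t)$ is continuous and strictly increasing in $t$.
\item[(ii)] Each $b_i(\bp(t))$ is strictly decreasing in $t$, and the feasible set of $\cP$ is $\{\bp(t):0\le t\le1\}$. The vector $\bp^*=\bp(1)$ is the only solution of $\cP$. Moreover, $b_i(\bp^*)<b_i(\bp)$ for every node $i$ and every other feasible $\bp$.
\item[(iii)] We have $1=p_1^*\ge p_2^*\ge\dots\ge p_N^*>0$ and
\[
\frac18\Big(\frac{\lambda_i}{\lambda_1}\Big)^2\le p_i^*\le\min\Big\{\frac{\lambda_i}{\lambda_1},\ 8\Big(\frac{\lambda_i}{\lambda_1}\Big)^2\Big\}.
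\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Property~\ref{p:order}, the only fair vector with $p_1=0$ is $0$, and a fair vector with $p_1=t>0$ lies in $(0,t]^N$.

Let $J=(\partial\Delta_i/\partial p_k)$ at a fair vector. Its columns sum to zero, because $\sum_i\Delta_i\equiv0$. Its off-diagonal entries are negative by Property~\ref{p:gs}. So the matrix $J'$ obtained by deleting the first row and column has positive column sums, and $(J')^{-1}\ge0$ by (M). By the implicit function theorem, the nearby zeros of $\Delta$ form an analytic curve parametrized by $p_1$. At the given point its derivative is
\begin{equation}\label{eq:tangent}
\Big(\frac{dp_j}{dp_1}\Big)_{j\ge2}=(J')^{-1}(-J_{j1})_{j\ge2},
\end{equation}
and all coordinates of this vector are positive.

Let $n(t)$ be the number of fair vectors with $p_1=t\in(0,1]$. These vectors form a compact discrete set, so $n(t)$ is finite. By compactness, every fair vector with $p_1$ close to $t$ lies on one of the corresponding local curves. Conversely, these curves stay in $[0,1]^N$ for $p_1\le1$ close to $t$. For $t<1$ this holds because they pass through interior points, and for $t=1$ it follows from \eqref{eq:tangent}. Hence $n$ is locally constant, and so constant on $(0,1]$.

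It remains to compute $n(t)$ for small $t$. Write $\bp=t\xi$ with $\xi_1=1$, and note that fairness forces $\xi\in[0,1]^N$. We have $\Delta_i(t\xi)=\eps t\,\Gamma_i(t,\xi)$, where
\[
\Gamma_i(t,\xi)=\sum_{j\ne i}\big[\lambda_ju_{ji}(t\xi)\,\xi_i-\lambda_iu_{ij}(t\xi)\,\xi_j\big]
\]
is analytic also at $t=0$. There the nodes are independent, so
\[
\Gamma_i(0,\xi)=\sum_{j\ne i}\frac{\lambda_j^2\xi_i-\lambda_i^2\xi_j}{(1+\lambda_i)(1+\lambda_j)} .
\]
This linear map again has negative off-diagonal entries and zero column sums. Its block in the coordinates $2,\dots,N$ is thus invertible, and its only zero with $\xi_1=1$ is $\xi_i^0=(\lambda_i/\lambda_1)^2$. For small $t>0$, the implicit function theorem gives exactly one zero $\xi$ of $\Gamma(t,\cdot)$ near $\xi^0$ with $\xi_1=1$, and $t\xi$ lies in $[0,1]^N$. Compactness excludes such zeros in $[0,1]^N$ away from $\xi^0$. So $n\equiv1$.

The curve $\bp(t)$ is analytic on $(0,1]$ and has positive derivatives by \eqref{eq:tangent}. It is continuous at $0$ because $\bp(t)\in[0,t]^N$.

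(ii) Property~\ref{p:sens} and \eqref{eq:tangent} give $\frac d{dt}x_i(\bp(t))>0$ on $(0,1]$. By \eqref{eq:bfair}, $b_i(\bp(t))$ decreases strictly from $b_i(0)=b_i^0$. So every fair vector satisfies \eqref{eq:gain}, and the remaining claims follow.

(iii) The ordering and the bound $p_i^*\le\lambda_i/\lambda_1$ come from Property~\ref{p:order}. For $N=2$ the vector $(1,(\lambda_2/\lambda_1)^2)$ is fair by~\cite[Theorem 1]{Mtibaa}, so it equals $\bp^*$.

Let $N\ge3$. By Property~\ref{p:pair}(a) and \eqref{eq:cor1}, $u_{ij}\ge\frac57\lambda_iy_iy_j$. By \eqref{eq:server} and \eqref{eq:a}, $x_i\le2\lambda_iy_i$, so \eqref{eq:cor1} gives $u_{ij}\le2\lambda_iy_iy_j$. Write $u_{ij}=\eta_{ij}\lambda_iy_iy_j$ with $\eta_{ij}\in[\frac57,2]$, and set $\eta_{ii}=1$. Divide $R_i^{in}=R_i^{out}$ by $y_i$ and add $q_i\lambda_i^2y_i$ to both sides. This gives
\[
\frac{q_i}{\lambda_i^2}=\frac{\sum_{j=1}^N\eta_{ij}q_jy_j}{\sum_{j=1}^N\eta_{ji}\lambda_j^2y_j}.
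\]
The right side is within a factor of $14/5$ of $\sum_jq_jy_j/\sum_j\lambda_j^2y_j$, which does not depend on $i$. Comparing node $i$ with node $1$ costs a factor of at most $(14/5)^2<8$.
\end{proof}

\noindent{\bf Understanding the square law.}
The proof of (i) shows that $p_i(t)/t\to(\lambda_i/\lambda_1)^2$ as $t\to0$, for every $N$. At the optimum the law can fail. Take $N=3$, $\lambda_1=\lambda_2=1$ and $\lambda_3=\delta\to0$. Property~\ref{p:order} gives $p_1^*=p_2^*=1$, and by symmetry fairness at node $3$ reads $p_3^*u_{13}=\delta u_{31}$.

In the limit, the states $00,10,01,11$ of the first two nodes have weights $1,1,1,\frac32$. So $u_{13}\to\frac59$ and $h_{13},y_1\to\frac49$. Property~\ref{p:loaded}, \eqref{eq:cor1} and \eqref{eq:a} give
\[
c_3h_{13}\le u_{31}\le\delta(1+a_3)y_1 .
\]
Here $c_3/\delta\to1$, and $a_3=p_3^*/\delta\le8\delta$ by Theorem~\ref{thm:main}(iii). Hence $p_3^*/\delta^2\to\frac45$, whereas the two-node formula would give $1$.

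\section{Discussions \& Conclusion}\label{sec:conc}

In the model of~\cite{Mtibaa}, fairness removes all conflict among the providers. For any number of nodes and any loads, they rank the fair vectors in the same order, and in the best one exactly the nodes of largest load cooperate fully. The participation constraint \eqref{eq:gain} is implied by fairness. Three limitations remain.

{\it Scope of the model.}
The proofs use one server per node, a common exponential service rate and a single uniform probe. We make no claim about queues, unequal speeds or other probing rules. Optimality is among fair vectors: for $N>2$ we do not claim that $\bp^*$ stays efficient when \eqref{eq:fair} is dropped.

{\it Computation.}
If the fixed-point algorithm of~\cite{Mtibaa} converges to a point of $[0,1]^N$, that point is fair and has $p_1=1$, so it is $\bp^*$ by Theorem~\ref{thm:main}. We have not proved that the algorithm always converges.

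{\it Sharp constants.}
We have not optimized the factor $8$. It is open whether $p_i^*\le(\lambda_i/\lambda_1)^2$ always holds.

\begin{thebibliography}{10}

\bibitem{Mtibaa}
A.~Mtibaa, ``A paradigm for collaborative pervasive fog computing ecosystems at the network edge,'' in {\em Proc. IEEE COMNETSAT}, 2023. arXiv:2404.09354.

\bibitem{DFR}
R.~Beraldi and H.~Alnuweiri, ``Distributed fair randomized (DFR): A resource sharing protocol for fog providers,'' in {\em Proc. 4th Int. Conf. on Fog and Mobile Edge Computing}, 2019, pp.~29--36.

\bibitem{TCC}
R.~Beraldi, H.~Alnuweiri, and A.~Mtibaa, ``A power-of-two choices based algorithm for fog computing,'' {\em IEEE Transactions on Cloud Computing}, 2020.

\bibitem{Nandigam}
A.~Nandigam, S.~Jog, D.~Manjunath, J.~Nair, and B.~J. Prabhu, ``Sharing within limits: Partial resource pooling in loss systems,'' arXiv:1808.06175, 2018.

\bibitem{Fricker}
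C.~Fricker, F.~Guillemin, P.~Robert, and G.~Thompson, ``Analysis of an offloading scheme for data centers in the framework of fog computing,'' arXiv:1507.05746, 2015.

\bibitem{BHK}
J.~van den Berg, O.~H\"aggstr\"om, and J.~Kahn, ``Some conditional correlation inequalities for percolation and related processes,'' {\em Random Structures \& Algorithms}, vol.~29, 2006. arXiv:math/0408176.

\bibitem{Liggett}
T.~M. Liggett, ``Conditional association and spin systems,'' {\em ALEA}, vol.~1, 2006. Numbering as in arXiv:math/0507392.

\bibitem{Schweitzer}
P.~J. Schweitzer, ``Perturbation theory and finite Markov chains,'' {\em Journal of Applied Probability}, vol.~5, 1968.

\bibitem{ABH}
K.~J. Arrow, H.~D. Block, and L.~Hurwicz, ``On the stability of the competitive equilibrium, II,'' {\em Econometrica}, vol.~27, 1959.

\bibitem{Dierker}
E.~Dierker, ``Two remarks on the number of equilibria of an economy,'' {\em Econometrica}, vol.~40, 1972.

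\end{thebibliography}

\end{document}
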